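\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\rng}[1]{\llbracket #1\rrbracket}
\newcommand{\fb}{\mathrm{fb}}

\begin{document}
\title{Single-Letter Coding Theorems in\\ Non-Stochastic Information Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coding theorem of Rangi and Franceschetti equates the capacity of a non-stochastic channel with a largest $\delta$-mutual information, for $\delta$ below the size of the smallest noise set. It requires every pair among $M$ codewords to overlap by at most $\delta/M$, and for memoryless channels it is in general a multi-letter expression. Both aspects are improved here, in the same range of $\delta$. First, for every channel and uncertainty function, a quadratic information functional is shown to give within one bit the capacity under the weaker constraint of total or average overlap. It also gives the pairwise capacity up to a factor of two and one bit. This factor is sharp, and no polynomial-time computable expression improves it unless $\mathrm{P}=\mathrm{NP}$. Next, these estimates are made single-letter for memoryless channels whose noise sets have equal measure. Finally, the pairwise capacity of memoryless channels with feedback is determined exactly, by a single-letter formula valid for every exponential decay of $\delta$ with the block length. The formula holds when uncertainty is given by a measure with no atom heavier than the smallest overlap of two noise sets, and in particular for bounded noise with Lebesgue measure.
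\end{abstract}

\section{Introduction}
This paper studies how much information can be sent over a channel that is described only by the set of outputs each input may produce, when these sets are allowed to overlap slightly.

If no overlap is allowed, the question leads to Shannon's zero-error capacity~\cite{shannon} and, in normed spaces, to Kolmogorov's $\epsilon$-capacity~\cite{KT}. Nair~\cite{nair} expressed the zero-error capacity as the largest value of an information functional defined without probabilities, and he also treated channels with feedback~\cite{nairfb}. With feedback, Shannon had found a single-letter formula~\cite{shannon}. Without feedback, none is known.

Lim and Franceschetti~\cite{LF} relaxed Kolmogorov's definition by tolerating a small average error. Rangi and Franceschetti~\cite{RF} then proved a coding theorem with errors. They defined the capacity $C_N^\delta$ of a channel $N$ by requiring that any two of the $M$ noise sets of a codebook overlap by at most $\delta/M$, as measured by an uncertainty function $m$. For $\delta$ below the size of the smallest noise set, they showed that
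\begin{equation}\label{eq:RF}
C_N^\delta=\sup_{X,\ \tilde\delta\le\delta/m(\rng{Y})} I_{\tilde\delta/|\rng{X}|}(Y;X),
\end{equation}
first for bounded noise and then for general noise on a totally bounded normed space~\cite[Thms.~4, 5, 7, 8]{RF}. Here the $\delta$-mutual information $I_\delta$ is the logarithm of the cardinality of a largest $\delta$-overlap family, a certain cover of the output range.

Identity \eqref{eq:RF} leaves two questions open. The first concerns the constraint. The decoding guarantee of~\cite{RF} only needs the overlaps of each codeword to add up to at most $\delta$. The stronger pairwise condition is imposed there to obtain the coding theorem, and the capacity under average overlap is bounded from above only after multiplying $\delta$ by a factor that is exponential in that capacity~\cite[Thm.~6]{RF}. The second concerns evaluation. For memoryless channels, \eqref{eq:RF} involves codebooks of every length, and single-letter expressions are available only under special conditions~\cite[Thms.~12--14]{RF}. For the analogue of Shannon's capacity, the condition in~\cite[Thm.~14]{RF} asks for a cover of the output range by at most $M$ sets of relative size less than $1/M$, which is impossible when $m$ is a measure. We address both questions.

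Section II describes the results and their relation to earlier work. Sections III and IV give the definitions. Section V treats general channels, Section VI memoryless channels, and Section VII memoryless channels with feedback. Section VIII works out examples, and Section IX lists what remains open.

\section{Contributions}
We introduce the $\delta$-overlap information between uncertain variables. For every channel and uncertainty function, and throughout the range of $\delta$ in \eqref{eq:RF}, its largest value is within one bit of the capacities defined by total and by average overlap (Theorem~\ref{thm:general}). It also determines the pairwise capacity up to a factor of two and one bit. It follows that the pairwise constraint costs at most half of the bits, plus one, with no change in $\delta$. Improving the factor two by any expression is NP-hard (Theorem~\ref{thm:hard}).

Next, we consider memoryless channels whose noise sets have equal size, for a class of product uncertainty functions that contains all measures and their integer powers. Here the estimates become single-letter at every block length (Theorem~\ref{thm:single}).

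Our main result, Theorem~\ref{thm:fb}, shows that feedback removes the factor two. Let uncertainty be given by a measure $\mu$, let $\kappa$ be the smallest overlap of two noise sets, and suppose that no atom of $\mu$ is heavier than $\kappa$. If the tolerance $\delta_n$ at length $n$ is in the range of \eqref{eq:RF} and $\delta_n^{1/n}\to\beta>0$, then the pairwise capacity with feedback is
\begin{equation}\label{eq:intro}
\sup_{\rho\ge1}\ \sup_w\ \frac1\rho\log\frac{\beta}{\max\{\kappa,\int\pi_w^{1+\rho}\,d\mu\}}
\end{equation}
bits per symbol. Here $w$ is a weighting of the input letters and $\pi_w(y)$ is the weight of the letters that can produce $y$. The alphabets may be infinite, and the noise sets may have different sizes.

Several ingredients are classical. For $\delta=0$, Theorem~\ref{thm:general} is the Motzkin--Straus theorem~\cite{MS}. Its proof uses the exchange argument for Fekete points from potential theory, and its pairwise lower bound is of Gilbert--Varshamov type. The factorization in Lemma~\ref{lem:tensor} follows Gallager~\cite{gallager} and Jelinek~\cite{jelinek}.

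For finite alphabets and a measure, the quantity $J$ in Theorem~\ref{thm:single} is the cutoff rate of the channel with noise uniform on each noise set. In that case the upper bound in Theorem~\ref{thm:single} is essentially a case of Dalai's bound~\cite{dalai}. Also, the statement that $J$ is the limiting rate for average overlap is essentially the known value of the listsize capacity~\cite{ACZ,telatar}, with or without feedback~\cite{BL}. We do not claim these special cases as new.

The proof of Theorem~\ref{thm:fb} starts from Shannon's method of splitting the list of surviving messages~\cite{shannon}. Its converse adapts the ideas of the sphere-packing and straight-line bounds~\cite{SGB}. Related bounds on error and erasure probabilities with feedback appear in~\cite{nakiboglu,NZ}. To our knowledge, the exact tradeoff \eqref{eq:intro}, attained by all pairs of codewords simultaneously, is new.

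\section{Uncertain Variables and Capacities}
We use the framework of~\cite{nair,RF}. An uncertain variable (UV) $X$ is a function on a sample space. Its range is $\rng{X}$, and $\rng{Y|x}$ is the range of $Y$ on the set where $X=x$. Logarithms are in base two.

A channel $N$ assigns to each $x$ in a set $\X$ a noise set $N(x)\subseteq\Y$. The transmitted and received UVs satisfy $\rng{Y|x}=N(x)$. The $\epsilon$-perturbation channel has $N(x)=\{y\in\Y:\|x-y\|\le\epsilon\}$.

An uncertainty function is a monotone set function $m$ with $m(\emptyset)=0$ and $m(\Y)=1$. Nonempty sets of size zero are allowed, so that Lebesgue measure is included. We let
\begin{equation}
e(x,x')=m(N(x)\cap N(x')),\qquad v=\inf_x m(N(x)),
\end{equation}
and assume throughout that $v>0$. A codebook is a finite nonempty set $\mathcal X\subseteq\X$. The total overlap of $x\in\mathcal X$ is
\begin{equation}
e(x)=\sum_{x'\in\mathcal X\setminus\{x\}}e(x,x').
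\end{equation}

\begin{definition}{Capacities.}\label{def:cap}
For $0\le\delta<v$, the capacities $C_N^\delta$, $\hat C_N^\delta$ and $\bar C_N^\delta$ are the suprema of $\log|\mathcal X|$ over the codebooks satisfying, respectively,
\begin{enumerate}
\item (pairwise) $e(x,x')\le\delta/|\mathcal X|$ for all distinct $x,x'\in\mathcal X$;
\item (total) $e(x)\le\delta$ for all $x\in\mathcal X$;
\item (average) $\sum_{x\in\mathcal X}e(x)\le\delta|\mathcal X|$.
\end{enumerate}
\end{definition}

Clearly $C_N^\delta\le\hat C_N^\delta\le\bar C_N^\delta$. The first is the capacity in \eqref{eq:RF}. The second keeps the guarantee of~\cite{RF} that each codeword is decoded with confidence $1-\delta$. The third is, up to the normalization of $\delta$, the average-overlap capacity as written in the proof of~\cite[Thm.~6]{RF}. The original definition in~\cite{LF} measures the error regions of minimum distance decoding instead, and we do not study it here.

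\section{$\delta$-Overlap Information}
A \emph{weighting} of a set $\mathcal A$ is a finitely supported function $w\ge0$ with sum one. A \emph{kernel} is a symmetric function $k:\mathcal A^2\to[0,1]$ with $k(x,x)=1$. We write
\begin{equation}
\langle w,w'\rangle_k=\sum_{x,x'}w(x)w'(x')k(x,x'),
\end{equation}
and call $\En(k,\mathcal A)=\inf_w\langle w,w\rangle_k$ the energy of $k$. For $0<\delta<v$, consider the kernels
\begin{equation}
k_\delta=\min\{1,e/\delta\},\qquad k_0=\mathbf 1\{e>0\}.
\end{equation}

\begin{definition}{$\delta$-overlap information.}
For $0\le\delta<v$ and a transmitted UV $X$ of finite range, we let
\begin{equation}
J_\delta(Y;X)=-\log\En(k_\delta,\rng{X}).
\end{equation}
Its supremum over all such $X$ is $J_N^\delta=-\log\En(k_\delta,\X)$.
\end{definition}

This quantity depends only on the conditional ranges and on $m$. It is zero when $X$ and $Y$ are independent, and it is $\log|\rng{X}|$ when the ranges $\rng{Y|x}$ are disjoint. The next lemma turns a weighting into a codebook.

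\begin{lemma}\label{lem:fekete}
Let $k$ be a kernel on a finite set $\mathcal A$, let $\En=\En(k,\mathcal A)$, and let $w$ attain it. Then:
\begin{enumerate}
\item $\sum_{x'}k(x,x')w(x')\ge\En$ for all $x\in\mathcal A$, with equality on the support of $w$.
\item There are $M=\lceil1/\En\rceil$ distinct points $x_1,\dots,x_M$ such that $\sum_{j\ne i}k(x_i,x_j)<1$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\En\ge1/|\mathcal A|>0$. Moving $w$ towards the point mass at $x$ cannot decrease the quadratic form, and this gives the inequality in 1). The $w$-average of its left-hand side is $\En$, which forces equality on the support.

Among all $M$-tuples from the support, with repetitions allowed, choose one that minimizes $\sum_{i\ne j}k(x_i,x_j)$. For each $i$ we have
\begin{align}
\sum_{j\ne i}k(x_i,x_j)&\stackrel{(a)}{\le}\sum_xw(x)\sum_{j\ne i}k(x,x_j)\nonumber\\
&\stackrel{(b)}{=}(M-1)\En<1,
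\end{align}
where $(a)$ holds because replacing $x_i$ by a point of the support cannot improve the tuple, and $(b)$ follows from 1). The points are distinct because $k(x,x)=1$.
\end{proof}

\section{Capacity of General Channels}
The following coding theorem needs no structure on $\X$ and no additivity of $m$. In particular, it applies to the $\epsilon$-perturbation channel.

\begin{theorem}\label{thm:general}
For any channel, any uncertainty function, and $0\le\delta<v$, we have
\begin{gather}
J_N^\delta\le\hat C_N^\delta\le\bar C_N^\delta\le J_N^\delta+1,\label{eq:onebit}\\
\tfrac12(J_N^\delta-1)\le C_N^\delta\le J_N^\delta+1.\label{eq:two}
\end{gather}
For $\delta=0$, the three capacities equal $J_N^0$.
\end{theorem}
\begin{proof}
First, consider a codebook of size $M$ satisfying the average constraint. The off-diagonal values of $k_\delta$ on it add up to at most $M$, and to zero if $\delta=0$. The uniform weighting then gives $\En(k_\delta,\X)\le2/M$, or $\En(k_0,\X)\le1/M$. This proves the upper bounds.

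Second, fix a finite $\mathcal A\subseteq\X$ and let $\En=\En(k_\delta,\mathcal A)$. Lemma~\ref{lem:fekete} gives a codebook of size at least $1/\En$ whose off-diagonal row sums are less than one. If $\delta=0$, all its overlaps vanish. If $\delta>0$, each off-diagonal value is less than one and therefore equals $e(x,x')/\delta$, so that $e(x)<\delta$. Taking the supremum over $\mathcal A$ gives $\hat C_N^\delta\ge J_N^\delta$. For $\delta=0$ the three constraints coincide, and the last claim follows.

Finally, let $M$ be the largest integer with $M(M-1)<1/\En$. The kernel $k'=\mathbf 1\{e>\delta/M\}$ satisfies $k'\le Mk_\delta$, so that
\begin{equation}
\frac1{\En(k',\mathcal A)}\ge\frac1{M\En}>M-1.
\end{equation}
By Lemma~\ref{lem:fekete} there are $M$ points between which $k'$ vanishes, and these satisfy the pairwise constraint. Since $2M^2\ge M(M+1)\ge1/\En$, the lower bound in \eqref{eq:two} follows.
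\end{proof}

We can now compare the capacities at the same value of $\delta$, in contrast to~\cite[Thm.~6]{RF}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:general},
\begin{equation}
C_N^\delta\le\bar C_N^\delta\le2C_N^\delta+2.
\end{equation}
\end{corollary}

Example~\ref{ex:sharp} shows that the one bit in \eqref{eq:onebit} and the factor two in \eqref{eq:two} are sharp. The next theorem shows that other tractable functionals cannot reduce this factor. It uses the vertex--edge channel of a graph, as in~\cite{CLB}, and Zuckerman's theorem~\cite{zuckerman}: for every $\zeta>0$, it is NP-hard to approximate the independence number of a $q$-vertex graph within a factor $q^{1-\zeta}$.

\begin{theorem}\label{thm:hard}
Let $1\le c<2$ and $c'\ge0$. Consider finite channels with noise sets of equal cardinality, normalized counting measure, and $\delta=v/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time computable quantity $T(N)$ satisfies
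\begin{equation}\label{eq:T}
T(N)/c-c'\le C_N^\delta\le T(N)+c'
\end{equation}
for all these channels.
\end{theorem}
\begin{proof}
Take a graph with $q$ vertices and independence number $\alpha$. The inputs are the vertices of $q$ disjoint copies of it. The noise set of a vertex consists of its incident edges, completed to $q$ elements by private outputs. A pairwise codebook of size $M$ containing two adjacent vertices has $v/q\le v/(2M)$, so that $M\le q/2$. Hence $C_N^\delta=\log(q\alpha)\le2\log q$.

Replacing $T$ by $\min\{T,2\log q\}$ preserves \eqref{eq:T}, which then places $\log\alpha$ in an interval of length at most $(2-2/c)\log q+2c'$. Since $2-2/c<1$, Zuckerman's theorem applies.
\end{proof}

\section{Capacity of Stationary Memoryless Channels}
A stationary memoryless channel maps the word $x(1:n)$ to the noise set $N(x(1))\times\dots\times N(x(n))$. From now on, $e$ and $v$ refer to a single letter.

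\begin{assumption}\label{as:prod}(Product uncertainty function).
We have $m(A_1\times\dots\times A_n)=m(A_1)\cdots m(A_n)$.
\end{assumption}
\begin{assumption}\label{as:psd}(Positivity).
The matrix $[e(x,x')]$ is positive semidefinite on every finite subset of $\X$.
\end{assumption}

The first assumption is from~\cite{RF}. The second holds for every measure, since $e$ is then the Gram matrix of the indicators of the noise sets. By the Schur product theorem it also holds for positive integer powers of a measure. This covers both uncertainty functions in~\cite[Sec.~VIII]{RF}.

For $0\le\delta_n<v^n$, we let $R_{\delta_n}$, $\hat R_{\delta_n}$ and $\bar R_{\delta_n}$ be the three capacities of the length-$n$ channel, divided by $n$.

\begin{lemma}\label{lem:tensor}
Let $k$ be a positive semidefinite kernel on $\X$. Then $\En(k^{\otimes n},\X^n)=\En(k,\X)^n$. Moreover, if $\sum_{x'}k(x,x')w(x')$ is constant on $\X$ for some weighting $w$, then this constant is $\En(k,\X)$.
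\end{lemma}
\begin{proof}
See Appendix~\ref{app:tensor}.
\end{proof}

\begin{theorem}\label{thm:single}
Under Assumptions~\ref{as:prod} and~\ref{as:psd}, suppose that all noise sets have size $v$, and let
\begin{equation}
J=-\log\En(e/v,\X).
\end{equation}
For every $n$ and $\delta_n=\eta_nv^n$ with $0<\eta_n<1$, we have
\begin{gather}
J+\frac{\log\eta_n}{n}\le\hat R_{\delta_n}\le\bar R_{\delta_n}\le J+\frac1n,\\
\frac J2+\frac{\log(\eta_n/2)}{2n}\le R_{\delta_n}\le J+\frac1n.\label{eq:pairn}
\end{gather}
\end{theorem}
\begin{proof}
Let $k=e/v$. By Assumption~\ref{as:prod}, the overlaps at length $n$ are given by $v^nk^{\otimes n}$, so that
\begin{equation}
k^{\otimes n}\le k_{\delta_n}\le k^{\otimes n}/\eta_n.
\end{equation}
By Lemma~\ref{lem:tensor}, the largest $\delta_n$-overlap information lies between $nJ+\log\eta_n$ and $nJ$. The result follows from Theorem~\ref{thm:general}.
\end{proof}

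The analogue of Shannon's capacity in~\cite{RF} is $C_N(\{\downarrow0\})_*=\sup\inf_nR_{\delta_n}$, with the supremum taken over sequences $\delta_n\to0$. We keep these sequences in the range $\delta_n<v^n$ of the coding theorem~\cite[Thm.~10]{RF}.

\begin{corollary}\label{cor:shannon}
Under the hypotheses of Theorem~\ref{thm:single}, if $\log\eta_n=o(n)$, then $\hat R_{\delta_n}$ and $\bar R_{\delta_n}$ converge to $J$. If $v<1$, then
\begin{equation}
\tfrac12(J-1)\le C_N(\{\downarrow0\})_*\le J.
\end{equation}
\end{corollary}
\begin{proof}
The limits and the upper bound follow by letting $n\to\infty$. For the lower bound, take $\eta_n=\eta$ in \eqref{eq:pairn} and let $\eta\uparrow1$.
\end{proof}

\section{Capacity with Feedback}
In this section the uncertainty function on $\Y^n$ is the product $\mu^n$ of a measure $\mu$ with $\mu(\Y)=1$. The noise sets are measurable and may have different sizes.

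\begin{definition}{Feedback codeword.}
A feedback codeword of length $n$ is a sequence $f$ of maps $f_t:\Y^{t-1}\to\X$, $1\le t\le n$, each taking finitely many values on measurable sets. Its noise set is
\begin{equation}
S(f)=\{y(1:n):y(t)\in N(f_t(y(1:t-1)))\ \forall t\}.
\end{equation}
\end{definition}

The map $S$ is a channel in the sense of Section III, and $\mu^n(S(f))\ge v^n$. For $0\le\delta_n<v^n$, we let $R^\fb_{\delta_n}$, $\hat R^\fb_{\delta_n}$ and $\bar R^\fb_{\delta_n}$ be its three capacities, divided by $n$.

Let $a$ be the largest measure of an atom of $\mu$, with $a=0$ if there is none. For weightings $w$ of $\X$ and $\rho\ge1$, we let
\begin{gather}
\pi_w(y)=\sum_{x:\,y\in N(x)}w(x),\\
\lambda_\rho=\inf_w\int\pi_w^{1+\rho}\,d\mu,\qquad\kappa=\inf_{x,x'}e(x,x').
\end{gather}
Since $\int\pi_w^2\,d\mu=\sum_{x,x'}w(x)w(x')e(x,x')$, we have $\lambda_1\ge\kappa$. By Jensen's inequality, $v^{1+\rho}\le\lambda_\rho\le1$. For $0<\beta\le v$ and $0\le c\le1$, the quantity
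\begin{equation}\label{eq:F}
F_c(\beta)=\sup_{\rho\ge1}\frac1\rho\log\frac{\beta}{\max\{c,\lambda_\rho\}}
\end{equation}
therefore lies between $0$ and $\log(1/v)$.

\begin{theorem}\label{thm:fb}
Let $\delta_n<v^n$ and $\delta_n^{1/n}\to\beta\in(0,v]$. If $a\le\kappa$, and in particular if $\mu$ has no atoms, then
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}R^\fb_{\delta_n}=F_\kappa(\beta)\quad\text{bits per symbol}.
\end{equation}
With no condition on the atoms, $\hat R^\fb_{\delta_n}$ and $\bar R^\fb_{\delta_n}$ converge to $F_\kappa(\beta)$, and all limit points of $R^\fb_{\delta_n}$ lie between $F_{\max\{a,\kappa\}}(\beta)$ and $F_\kappa(\beta)$.
\end{theorem}

Formula \eqref{eq:exact} applies to repeated uses of the $\epsilon$-perturbation channel on the unit ball of a finite-dimensional normed space, with normalized Lebesgue measure. It also applies to every finite channel with normalized counting measure in which any two noise sets intersect.

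We prove the two directions in turn. In both, the \emph{list} $\mathcal L(z)$ of an output prefix $z\in\Y^t$ is the set of messages that can produce $z$, and $L(z)=|\mathcal L(z)|$. Randomness is used only inside the proofs, and the resulting codes are deterministic.

\subsection{Achievability}
The common outputs of two messages form a tree. If the list is split independently at every node, this tree is a branching process. We show that its weight has an exponential tail, which allows a union bound over all pairs at polynomial cost.

\begin{lemma}\label{lem:direct}
Let $\rho\ge1$ and $\max\{\kappa,\lambda_\rho\}<\gamma<1$. There is a constant $B$ such that the following hold for all $n\ge1$ and $M\ge2$.
\begin{enumerate}
\item There are feedback codewords $f^1,\dots,f^M$ for which the mean of $\mu^n(S(f^i)\cap S(f^j))$ over all $i\ne j$ is at most $BM^{\rho-1}\gamma^n$.
\item If also $\gamma>a$, there are feedback codewords $f^1,\dots,f^M$ such that for all $i\ne j$,
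\begin{multline}
\mu^n(S(f^i)\cap S(f^j))\\ \le B(n+1)(1+2\ln M)M^{\rho-1}\gamma^n.
\end{multline}
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $w$ with $\int\pi_w^{1+\rho}d\mu<\gamma$, and letters $x_1,x_2$ with $\kappa'=e(x_1,x_2)<\gamma$. We use only these two letters and the support of $w$. Partition $\Y$ into finitely many cells so that each of their noise sets is a union of cells. If $\gamma>a$, refine the partition so that every cell has measure at most $\gamma$. This is possible because a finite measure space splits into finitely many sets, each of which is an atom or has measure at most $\gamma$. The encoder will look only at the cell of each output, so we may assume that $\Y$ is finite. We proceed in three steps.

First, for every list size $L\ge2$ we prescribe how many messages of the list send each letter. This determines the number $L_y$ of messages that survive the output $y$. For large $L$, we round the numbers $Lw(x)$ to integers with sum $L$. Then $L_y/L\to\pi_w(y)$, so there is an $L_0\ge2$ such that
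\begin{equation}\label{eq:round}
\sum_y\mu(y)(L_y/L)^{1+\rho}\le\gamma\qquad\text{for all }L>L_0.
\end{equation}
For $2\le L\le L_0$, one message sends $x_1$ and the others send $x_2$. Let $K=1/(\gamma-\kappa')>1$, and define the nondecreasing function
\begin{equation}
\Phi(0)=0,\qquad\Phi(L)=K^{\min\{L,L_0\}}L^{\rho-1}\quad(L\ge1).
\end{equation}
We claim that for all $L\ge2$,
\begin{equation}\label{eq:potential}
\sum_y\mu(y)(L_y/L)^2\,\Phi(L_y)\le\gamma\,\Phi(L).
\end{equation}
For $L>L_0$, this follows from \eqref{eq:round} and $\Phi(L_y)\le(L_y/L)^{\rho-1}\Phi(L)$. For $L\le L_0$, every $y\notin N(x_1)\cap N(x_2)$ has $L_y\le L-1$, so the left-hand side is at most $(\kappa'+1/K)\Phi(L)=\gamma\Phi(L)$.

Second, we draw the code, one level of the output tree at a time. At every prefix $z$ with $L(z)\ge2$, we assign letters to the messages of $\mathcal L(z)$ uniformly at random subject to the prescribed counts, using independent randomness at different prefixes. All other values of the codewords are set to $x_1$. The sizes $L(z)$ are then not random. For $z\in\Y^t$, let
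\begin{equation}
u(z)=\frac{\mu^t(z)\,\Phi(L(z))}{\gamma^t\,\Phi(M)}.
\end{equation}
Fix two distinct messages $i,j$, call $z$ \emph{common} if both belong to $\mathcal L(z)$, and let $Z_t$ be the sum of $u(z)$ over the common $z\in\Y^t$. Then $Z_0=1$, and since $\Phi(L)\ge1$ for $L\ge1$,
\begin{equation}\label{eq:Zn}
\mu^n(S(f^i)\cap S(f^j))\le\gamma^n\Phi(M)Z_n.
\end{equation}
Condition on the assignments at all prefixes shorter than $t$. We can write $Z_{t+1}=\sum_zW_z$, where $z$ ranges over the common prefixes of length $t$ and $W_z$ is the sum of $u(zy)$ over the common extensions $zy$. The $W_z$ are conditionally independent. With $L=L(z)$, the extension $zy$ is common with probability
\begin{equation}
\frac{L_y(L_y-1)}{L(L-1)}\le\Big(\frac{L_y}{L}\Big)^2,
\end{equation}
so \eqref{eq:potential} gives $\mathbb EW_z\le u(z)$. Hence $\mathbb EZ_n\le1$. Averaging \eqref{eq:Zn} over all pairs proves part 1).

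Finally, let $\gamma>a$. Every cell has measure at most $\gamma$, so $u(z)\le1$ and $0\le W_z\le u(z)/\gamma\le1/\gamma$. Using $\exp(s)\le1+s+s^2$ on $[0,1]$, we obtain for $0<\theta\le\gamma$ the conditional bound
\begin{equation}
\mathbb E\exp(\theta W_z)\le\exp\big(\theta(1+\theta/\gamma)u(z)\big).
\end{equation}
Multiplying over $z$ and removing the conditioning, we get
\begin{equation}
\mathbb E\exp(\theta Z_{t+1})\le\mathbb E\exp\big(\theta(1+\theta/\gamma)Z_t\big).
\end{equation}
The numbers $\theta_t=\gamma/(t+1)$ satisfy $\theta_{t+1}(1+\theta_{t+1}/\gamma)\le\theta_t$, because $(t+1)(t+3)\le(t+2)^2$. By induction, $\mathbb E\exp(\theta_nZ_n)\le\exp(\gamma)$. Markov's inequality now gives
\begin{equation}
\mathbb P\{\theta_nZ_n>1+2\ln M\}\le M^{-2}.
\end{equation}
There are fewer than $M^2$ pairs, so some code avoids this event for all of them. Part 2) follows from \eqref{eq:Zn}, with $B=K^{L_0}/\gamma$.
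\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:fb}]
Let $0<R<F_c(\beta)$, where $c=\kappa$ or $c=\max\{a,\kappa\}$. Choose $\rho\ge1$ and $\gamma$ with
\begin{equation}
\max\{c,\lambda_\rho\}<\gamma<\beta\,2^{-\rho R},
\end{equation}
and let $M=\lceil2^{nR}\rceil$. Then $M^\rho\gamma^n/\delta_n$ tends to zero exponentially fast.

If $c=\max\{a,\kappa\}$, part 2) of Lemma~\ref{lem:direct} gives the pairwise constraint for large $n$. If $c=\kappa$, part 1) gives a mean total overlap of at most $\delta_n/2$ for large $n$. At least half of the messages then have total overlap at most $\delta_n$, and we keep only these. In both cases the remaining codewords are distinct, since $\delta_n<v^n$.
\end{proof}

\subsection{Converse}
Write $F=F_\kappa(\beta)$, fix $R>F$, and let $G=\log\beta-R$. We use the conventions $\log0=-\infty$ and $0^0=1$. For a weighting $w$ and $\rho\ge1$, let
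\begin{gather}
\psi=\log\int\pi_w^{1+\rho}d\mu,\qquad dQ=2^{-\psi}\pi_w^{1+\rho}d\mu,\label{eq:tilt}\\
D=\int\log\frac1{\pi_w}\,dQ,\qquad H=\psi+(\rho-1)D.
\end{gather}
When outputs are drawn from $Q$, the number $D$ is the rate at which the list shrinks, and $H$ will measure the contribution of these outputs to the overlaps. The next lemma selects a value of $\rho$ for each way of splitting the list.

\begin{lemma}\label{lem:tilt}
Suppose that $\log\kappa<G$, and let $\rho_0=(R-\log\beta)/(R-F)$. For every weighting $w$ there is a $\rho\in[1,\rho_0]$ such that one of the following holds:
\begin{enumerate}
\item $D\le R$ and $H\ge G$;
\item $\kappa>0$, $D\ge R$, and $H-\log\kappa\ge(G-\log\kappa)D/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tilt}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:fb}]
Fix $\zeta>0$. Consider any $M\ge2^{n(R+2\zeta)}$ feedback codewords, and let
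\begin{equation}
A=\frac1{M^2}\sum_{i\ne j}\mu^n(S(f^i)\cap S(f^j)).
\end{equation}
We show that for all large $n$, uniformly over the codebooks,
\begin{equation}\label{eq:goal}
A\ge\tfrac14\,2^{n(G-\zeta)}.
\end{equation}
The mean total overlap is then $MA\ge\frac14\beta^n2^{n\zeta}$, which exceeds $\delta_n$ for large $n$. Letting $R\downarrow F$ and $\zeta\downarrow0$ gives $\limsup\bar R^\fb_{\delta_n}\le F$, and this implies all the upper bounds.

Whatever letters two messages send, their noise sets share a set of measure at least $\kappa$. By Fubini's theorem, two messages in the list of $z\in\Y^t$ therefore have common continuations of measure at least $\kappa^{n-t}$. If $\log\kappa\ge G$, the case $t=0$ already gives \eqref{eq:goal}. We may thus assume that $\log\kappa<G$, and we proceed in three steps.

First, we generate a random output sequence $Y(1:n)$. Given $Y(1:t-1)=z$, let $w_t(x)$ be the fraction of $\mathcal L(z)$ that sends $x$ at time $t$, and let $\pi_t=\pi_{w_t}$. Lemma~\ref{lem:tilt} provides $\rho_t$, with associated $\psi_t,Q_t,D_t,H_t$. We draw $Y(t)$ from $Q_t$ and let
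\begin{equation}
\xi_t=-\log\pi_t(Y(t)),\qquad\chi_t=\psi_t+(\rho_t-1)\xi_t.
\end{equation}
Their conditional means are $D_t$ and $H_t$. Since $L(zy)=L(z)\pi_t(y)$, the list is almost surely nonempty, and
\begin{equation}\label{eq:list}
L(Y(1:t))=M\,2^{-(\xi_1+\dots+\xi_t)}.
\end{equation}

We have $dQ_t/d\mu\le v^{-1-\rho_0}\pi_t^2$, and $s^2\log^2s$ is bounded on $(0,1]$. The conditional second moment of $\xi_t$ is therefore at most a constant $\sigma^2$ that depends only on $v$ and $\rho_0$. In particular, $D_t\le\sigma$. Also, $\chi_t-H_t=(\rho_t-1)(\xi_t-D_t)$. By Kolmogorov's maximal inequality for martingales, for large $n$ the event that
\begin{equation}\label{eq:good}
\Big|\sum_{r\le t}(\xi_r-D_r)\Big|\le\zeta n,\quad\Big|\sum_{r\le t}(\chi_r-H_r)\Big|\le\zeta n
\end{equation}
for all $t\le n$ has probability at least $1/2$.

Second, we stop before the list is exhausted. Let $\tau$ be the first $t$ with $D_1+\dots+D_t>nR$, or $n$ if there is none. Then $D_1+\dots+D_\tau\le nR+\sigma$. On the event \eqref{eq:good}, equation \eqref{eq:list} gives, for large $n$,
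\begin{equation}\label{eq:twoleft}
L(Y(1:\tau))\ge2^{\zeta n-\sigma}\ge2.
\end{equation}
We claim that we always have
\begin{equation}\label{eq:gain}
2^{H_1+\dots+H_\tau}\,\kappa^{n-\tau}\ge2^{nG}.
\end{equation}
If $\kappa=0$, every step is in case 1) of Lemma~\ref{lem:tilt}, so $\tau=n$ and the claim holds. If $\kappa>0$, both cases of the lemma give
\begin{equation}
H_t-\log\kappa\ge(G-\log\kappa)\max\{1,D_t/R\}.
\end{equation}
By the definition of $\tau$, the maxima add up to at least $n$ over $t\le\tau$, and \eqref{eq:gain} follows.

Finally, we count overlaps. Let $\mathcal T_t\subseteq\Y^t$ be the set of prefixes with $L(z)\ge2$ and $\tau=t$. An output sequence has at most one prefix in $\bigcup_t\mathcal T_t$. Hence
\begin{align}
A&\stackrel{(a)}{\ge}\sum_t\int_{\mathcal T_t}\frac{L(z)^2}{2M^2}\,\kappa^{n-t}\,d\mu^t(z)\nonumber\\
&\stackrel{(b)}{=}\tfrac12\,\mathbb E\Big[\mathbf 1\{L(Y(1:\tau))\ge2\}\,2^{\chi_1+\dots+\chi_\tau}\kappa^{n-\tau}\Big]\nonumber\\
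&\stackrel{(c)}{\ge}\tfrac14\,2^{n(G-\zeta)}.
\end{align}
Here $(a)$ counts the common continuations of the $L(z)(L(z)-1)\ge L(z)^2/2$ ordered pairs in $\mathcal L(z)$. Step $(b)$ follows from $L(z)/M=\prod_{r\le t}\pi_r(z(r))$ and from the identity $\pi_r^2\,d\mu=2^{\chi_r}dQ_r$, which is a rewriting of \eqref{eq:tilt}. Step $(c)$ follows from \eqref{eq:good}, \eqref{eq:twoleft} and \eqref{eq:gain}. This proves \eqref{eq:goal} and completes the proof of the theorem.
\end{proof}

\subsection{Consequences}
For a finite channel, let $C_0^\fb$ be the zero-error feedback capacity, which is both the supremum and the limit of the zero-error feedback rates. Shannon~\cite{shannon} showed that it equals $-\log\min_w\max_y\pi_w(y)$ if two noise sets are disjoint, and zero otherwise.

\begin{corollary}\label{cor:equal}
In Theorem~\ref{thm:fb}, suppose that all noise sets have measure $v$ and that $\beta=v$. Then $F_\kappa(v)=J$. If moreover the channel is finite, $\mu$ is the normalized counting measure, and each noise set has $g$ elements, then, whether or not $a\le\kappa$,
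\begin{equation}
\lim_{n\to\infty}R^\fb_{\delta_n}=\max\big\{C_0^\fb,\ \min\{J,\log g\}\big\}.
\end{equation}
\end{corollary}
\begin{proof}
We have $\lambda_1=v2^{-J}\ge\kappa$. Jensen's inequality for the probability measure $\pi_w\,d\mu/v$ gives $\lambda_\rho\ge v2^{-\rho J}$. Hence $F_\kappa(v)=J$.

In the finite case $a=v/g$, and the choice $\rho=1$ gives $F_{\max\{a,\kappa\}}(v)\ge\min\{J,\log g\}$. Zero-error codes achieve $C_0^\fb$. Conversely, if $M\ge g^n$ then $\delta_n/M<|\Y|^{-n}$, so a pairwise codebook has disjoint noise sets. Thus $R^\fb_{\delta_n}\le\max\{C_0^\fb,\log g\}$. Together with $\limsup R^\fb_{\delta_n}\le J$, this proves the formula.
\end{proof}

The converse also applies without feedback, and gives single-letter bounds for noise sets of unequal size.

\begin{corollary}
Under the first hypothesis of Theorem~\ref{thm:fb}, with no condition on the atoms, let $J'=\log(\beta/\lambda_1)$. The limit points of $\hat R_{\delta_n}$ and $\bar R_{\delta_n}$ lie in $[J',F_\kappa(\beta)]$, and those of $R_{\delta_n}$ lie in $[J'/2,F_\kappa(\beta)]$. If the supremum defining $F_\kappa(\beta)$ is attained at $\rho=1$, the first interval is a single point.
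\end{corollary}
\begin{proof}
We have $k_{\delta_n}\le e^{\otimes n}/\delta_n$, so product weightings give $\En(k_{\delta_n},\X^n)\le\lambda_1^n/\delta_n$. The lower bounds follow from Theorem~\ref{thm:general}. The upper bounds hold because an ordinary codeword is also a feedback codeword. The last claim uses $\lambda_1\ge\kappa$.
\end{proof}

\section{Examples}
Unless stated otherwise, $m$ is the normalized counting measure and $\delta_n=\eta v^n$ for a fixed $\eta\in(0,1)$.

\begin{example}\label{ex:RF}
The channel of~\cite[Sec.~VIII]{RF} has three distinct noise sets, of seven elements each. The first two share two elements, and the third is disjoint from both. For $k=e/v$, the weighting $(7,7,9)/23$ makes $\sum_{x'}k(x,x')w(x')$ equal to $9/23$ for all $x$. By Lemma~\ref{lem:tensor},
\begin{equation}
J=\log(23/9)\approx1.354.
\end{equation}
This is the limit of $\hat R_{\delta_n}$ by Corollary~\ref{cor:shannon}, and of $R^\fb_{\delta_n}$ by Corollary~\ref{cor:equal}. The zero-error capacity is $1$, with or without feedback.

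In contrast, $R_{\delta_n}\to1$. To see this, take a pairwise codebook with $M>2^n$, and group its words by the positions at which the third noise set occurs. Each group is a binary code of length at most $n$, in which every Hamming distance $d$ satisfies $(2/7)^d<2^{-n}$. Thus $d>0.55n$, and Plotkin's bound $2d/(2d-n)$ limits each group to $11$ words. Hence $M\le11\cdot2^n$.
\end{example}

\begin{example}\label{ex:sharp}
Take $q\ge2$ noise sets of $q$ elements each, with one common element and otherwise disjoint. For one channel use and $\delta=v(q-1)/q$, we have $\hat C_N^\delta=\log q$ and $\En(k_\delta,\X)=2/q$. The upper bound in \eqref{eq:onebit} is therefore attained.

The uniform weighting gives $J=\log(q^2/(2q-1))>\log q-1$. A pairwise codebook of size $M\ge2$ and minimum Hamming distance $d$ has $q^{-d}<1/M$. Singleton's bound $M\le q^{n-d+1}$ then gives $M^2<q^{n+1}$, so that
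\begin{equation}
\limsup_{n\to\infty}R_{\delta_n}\le\tfrac12\log q<\tfrac12(J+1).
\end{equation}
Letting $q\to\infty$ shows that the factor two in \eqref{eq:two} and \eqref{eq:pairn} is sharp. With feedback, the pairwise rate tends to $J$.
\end{example}

\begin{example}
Let $\X=[-1,1]$ and $N(x)=[x-\epsilon,x+\epsilon]$, with normalized Lebesgue measure on $[-1-\epsilon,1+\epsilon]$. The length-$n$ channel is an $\epsilon$-perturbation channel for the maximum norm. Write $1/\epsilon=l+s$ with $l$ an integer, and suppose that $0<s<1$. After rescaling, the noise sets are $[x,x+1]$ for $0\le x\le l+s$.

For $j=0,\dots,l$, put mass $l+1-j$ at $j$ and mass $j+1$ at $j+s$. The total mass is $(l+1)(l+2)$. Almost every output is covered by mass $l+1$ if its fractional part is below $s$, and by mass $l+2$ otherwise. The integral of this mass over any noise set is $l+2-s$, so Lemma~\ref{lem:tensor} gives
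\begin{equation}
\lim\hat R_{\delta_n}=\lim R^\fb_{\delta_n}=\log\frac{(l+1)(l+2)}{l+2-s}.
\end{equation}
This exceeds the Kolmogorov rate $\log(l+1)$.
\end{example}

\begin{example}
Let $\X=\Y=\{1,2,3\}$ and $N(x)=\Y\setminus\{x\}$. Then $a=\kappa=1/3$ and $\lambda_\rho=(2/3)^{1+\rho}$. Let $\delta_n<v^n$ with $\delta_n^{1/n}\to\beta\in[1/3,2/3]$. The expression in \eqref{eq:F} is nondecreasing in $\rho$ until $\lambda_\rho=\kappa$, which occurs at $\rho=1/\log(3/2)$, and is nonincreasing afterwards. Hence
\begin{equation}
\lim R^\fb_{\delta_n}=\log(3/2)\,\log(3\beta).
\end{equation}
Both terms of the maximum in \eqref{eq:F} are needed here.
\end{example}

\subsection{Discussion}
In Example~\ref{ex:RF}, the pairwise constraint without feedback gives no asymptotic gain over zero-error coding. Passing to total overlap, or adding feedback, raises the rate by about $35\%$ with the same confidence for each codeword.

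For the same channel and the cube of the counting measure, the weighting $(343,343,351)/1037$ gives $J=\log(1037/351)<\log3$. This does not conflict with the value $\log3$ in~\cite[Example~5]{RF}, which uses a sequence $\delta_n$ exceeding $v^n$ for $n\ge2$.

\section{Conclusion}
We extended the non-stochastic coding theorem, within one bit, to total and average overlap. For memoryless channels we obtained single-letter expressions for the pairwise capacity. They are accurate up to a sharp factor of two without feedback, under the hypotheses of Theorem~\ref{thm:single}, and exact with feedback, for measures with $a\le\kappa$.

Two cases remain open. Without feedback, we do not have an exact formula for the pairwise rate. Already for two inputs of relative overlap $b$, the constraint reads $b^d\le\eta_n/M$, where $d$ is the minimum Hamming distance. A formula would thus locate points of the rate--distance curve of binary codes, which is still unknown despite recent progress~\cite{AG}. With feedback, when an atom is heavier than $\kappa$, we have an exact answer in the setting of Corollary~\ref{cor:equal}, and in general only the two bounds of Theorem~\ref{thm:fb}.

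\appendix
\subsection{Proof of Lemma~\ref{lem:tensor}}\label{app:tensor}
Product weightings show that $\En(k^{\otimes n},\X^n)\le\En(k,\X)^n$.

For the reverse inequality, any weighting $u$ of $\X^n$ is supported on $\mathcal A^n$ for some finite $\mathcal A$. Let $w$ attain $\En=\En(k,\mathcal A)>0$, and let brackets refer to the positive semidefinite kernel $k^{\otimes n}$. Part 1) of Lemma~\ref{lem:fekete}, applied in each coordinate, gives $\langle u,w^{\otimes n}\rangle\ge\En^n$. By the Cauchy--Schwarz inequality,
\begin{equation}
\En^{2n}\le\langle u,u\rangle\,\langle w^{\otimes n},w^{\otimes n}\rangle=\langle u,u\rangle\,\En^n.
\end{equation}
Hence $\langle u,u\rangle\ge\En^n\ge\En(k,\X)^n$.

For the last claim, call the constant $c$. Then $\langle u,w\rangle_k=\langle w,w\rangle_k=c>0$ for every weighting $u$ of $\X$, and the Cauchy--Schwarz inequality gives $\langle u,u\rangle_k\ge c$. \hfill$\square$

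\subsection{Proof of Lemma~\ref{lem:tilt}}\label{app:tilt}
Fix $w$ and regard $\psi$ and $D$ as functions of $\rho$. Since $\pi_w$ takes finitely many values, they are smooth, and $\psi'=-D$. By \eqref{eq:F}, whenever $\psi(\rho)\ge\log\kappa$ we have
\begin{align}
\psi(\rho)&\ge\log\max\{\kappa,\lambda_\rho\}\ge\log\beta-\rho F\label{eq:a1}\\
&\ge G-(\rho-1)R.\label{eq:a2}
\end{align}
This applies at $\rho=1$ because $\lambda_1\ge\kappa$, and it gives $\psi(1)\ge G>\log\kappa$. Also $\rho_0\ge1$, since $\log\beta\le0\le F$. If $D(1)\le R$, then case 1) holds with $\rho=1$.

Otherwise, let $[1,\rho^*)$ be the largest interval on which $D>R$ and $\psi>\log\kappa$. Since $\psi(1)\le0$, we have $\psi(\rho)\le-(\rho-1)R$ on this interval. Comparing with \eqref{eq:a1} gives $\rho(R-F)\le R-\log\beta$, so that $\rho^*\le\rho_0$.

At $\rho^*$ we have $D\ge R$ and $\psi\ge\log\kappa$, with equality in at least one of the two, and \eqref{eq:a2} applies. If $D=R$, then $H=\psi+(\rho^*-1)R\ge G$, which is case 1). If $\psi=\log\kappa$, then $\kappa>0$ and \eqref{eq:a2} gives $\rho^*-1\ge(G-\log\kappa)/R$. Therefore
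\begin{equation}
H-\log\kappa=(\rho^*-1)D\ge(G-\log\kappa)D/R,
\end{equation}
which is case 2). \hfill$\square$

\end{document}
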